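# A Short Proof of Chan's Implementation Theorem, and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal-form game implements a transferable utility cooperative game if, however the players are divided into coalitions, play between those coalitions gives each its prescribed value. Chan (2024) showed that a partition function form game is implementable under Nash equilibrium when it is strictly superadditive, in the sense that every merger of two or more coalitions is strictly profitable. This paper gives a short proof, based on a game in which each player lists partners and pays a fee to everyone listed. A second short construction shows that a game is implementable under Nash equilibrium, rationalizability, or trembling hand perfect equilibrium exactly when no partition is worth more in total than the grand coalition. This recovers Chan's remaining existence theorems, with superadditivity again imposed on all mergers. Imposing it only on mergers of two coalitions, as Chan's printed definition does, is insufficient in the presence of externalities.

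## 1. Introduction

A cooperative game records what coalitions obtain and omits the actions by which they obtain it. One may therefore ask whether a given list of coalitional values could have come from any strategic interaction. The answer depends on how coalitions are assumed to behave toward one another.

Von Neumann and Morgenstern (1944) treated maximin behavior. They realized a given superadditive characteristic function by a game in which each player announces a coalition, and a coalition forms when all of its members announce it. Thrall and Lucas (1963) introduced partition functions, which let the value of a coalition depend on how outsiders are organized. Such values arise naturally when players cooperate within coalitions and play a Nash equilibrium across them, as in Ichiishi (1981) and Ray and Vohra (1997).

Chan (2024) took up the converse problem in this setting. His main theorem states that strictly superadditive partition function form games are implementable under Nash equilibrium, and his is the only earlier proof of which we are aware. It retains the unanimity rule for forming coalitions, so some players may be left unmatched. Payoffs then depend on how many players are matched. Dominance is verified through an inequality among three such counts, an analysis of its equality case, and a sum-of-squares bonus that breaks the remaining ties.

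This paper removes the counting. We group together players who make the same announcement, as in the Δ model of Hart and Kurz (1983), and we require each player to pay a large fee to every player she names. Fees inside a coalition cancel, and fees received from outsiders are beyond its control. A coalition therefore never names an outsider. Its only remaining decision is whether to split itself, which superadditivity settles.[^1]

The hypothesis needs some care. Chan defines superadditivity for mergers of two coalitions, but his proof applies it to mergers of any number, and his three-player example imposes the stronger condition. With externalities the two conditions differ (Hafalir, 2007), and under the weaker one the theorem is false. Theorem 1 proves the result under the condition that Chan's proof uses. Theorem 2 then determines exactly which games are implementable, with no superadditivity assumption: they are those in which the grand coalition is efficient. It thus covers every case in which any of Chan's four existence theorems holds, under either reading. The paper ends with the counterexample to the weaker reading.

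[^1]: From Chan we keep the strategy sets, the equal division of values, the use of one large constant, and the plan of making it dominant for each coalition to announce itself. The new ingredient is the fee, used together with the Δ rule. No result of Chan's paper is invoked.

## 2. Preliminaries

### 2.1 Conventions for Non-Cooperative Games

Let $N=\{1,\dots,n\}$, and let $\Pi(N)$ be the set of its partitions. A coalition is a non-empty subset of $N$. For a finite normal-form game $\Gamma=(N,(X_i)_{i\in N},(u_i)_{i\in N})$ and a coalition $S$, write $X_S=\prod_{i\in S}X_i$ and $u_S=\sum_{i\in S}u_i$.

**Definition 1: Composite Games**

For $\pi\in\Pi(N)$, the *composite game* $\Gamma_\pi$ has the coalitions $S\in\pi$ as its players, with strategy sets $X_S$ and payoffs $u_S$.

We consider Nash equilibrium, rationalizability (Bernheim, 1984; Pearce, 1984), and trembling hand perfect equilibrium (Selten, 1975), allowing mixed strategies throughout. Every finite game has a perfect equilibrium, every perfect equilibrium is Nash, Nash strategies are rationalizable, and rationalizable strategies survive iterated deletion of strictly dominated strategies. Hence, if only one profile survives this deletion, it is the unique solution under all three concepts. In the one-player game $\Gamma_{\{N\}}$, every solution yields $\max_x u_N(x)$.

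### 2.2 Conventions for Cooperative Games

A *partition function form game* $(N,v)$ assigns a real number $v(S,\pi)$ to each pair with $S\in\pi\in\Pi(N)$. It is in *characteristic function form* if this number does not depend on $\pi$.

**Definition 2: Superadditivity and Cohesiveness**

The game is *weakly superadditive* if

$$\sum_{T\in\mathcal P}v(T,\mathcal P\cup\mathcal Q)\le v(S,\{S\}\cup\mathcal Q)\tag{1}$$

for every coalition $S$, every partition $\mathcal P$ of $S$ with $|\mathcal P|\ge2$, and every partition $\mathcal Q$ of $N\setminus S$ (empty if $S=N$). It is *strictly superadditive* if all these inequalities are strict. We add the word *pairwise* when they are required only for $|\mathcal P|=2$. The game is *cohesive* if (1) holds for $S=N$, that is, if

$$\sum_{T\in\pi}v(T,\pi)\le v(N,\{N\})\quad\text{for all }\pi\in\Pi(N).\tag{2}$$

**Definition 3: Implementability (Chan, 2024)**

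A finite game $\Gamma$ with player set $N$ *implements* $(N,v)$ under one of the three solution concepts if, for every $\pi\in\Pi(N)$, every solution of $\Gamma_\pi$ gives each $S\in\pi$ the expected payoff $v(S,\pi)$. We call $(N,v)$ *implementable* under that concept if such a $\Gamma$ exists.

Both of our constructions divide values equally. For $i\in T\in\pi$, put $w_i(\pi)=v(T,\pi)/|T|$, and for any coalition $S$ put $w_S=\sum_{i\in S}w_i$. Fix a constant $\theta>2n\max|v|$. Since $|w_S|\le n\max|v|$,

$$|w_S(\pi)-w_S(\pi')|<\theta\quad\text{for all }S,\pi,\pi'.\tag{3}$$

## 3. The Fee Game, with Examples for $|N|=2$ and $|N|=3$

Each player $i$ submits a list $x_i\subseteq N$ that contains herself. Let $P(x)$ be the partition in which two players share a block exactly when their lists are equal. Each player receives her share under $P(x)$ and pays $\theta$ to everyone on her list:

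$$u_i(x)=w_i(P(x))+\theta\,|\{j:i\in x_j\}|-\theta\,|x_i|.$$

We call this the *fee game*. Payments between members of a coalition $S$ cancel, so

$$u_S(x)=w_S(P(x))+\theta\sum_{j\notin S}|x_j\cap S|-\theta\sum_{i\in S}|x_i\setminus S|.\tag{4}$$

Let $\sigma_S^*$ be the joint strategy in which every member of $S$ submits the list $S$. The following examples illustrate its dominance and are not needed for the proof.

**Example 1 ($|N|=2$):** Suppose each player is worth $0$ alone and the pair is worth $a>0$. The fee game is a prisoner's dilemma: each individual strictly prefers to list only herself, while the pair does best by listing $N$.

| | $x_2=\{2\}$ | $x_2=N$ |
|---|---|---|
| $x_1=\{1\}$ | $0,\ 0$ | $\theta,\ -\theta$ |
| $x_1=N$ | $-\theta,\ \theta$ | $a/2,\ a/2$ |

*Table 1: The Fee Game when $|N|=2$*

**Example 2 ($|N|=3$):** The coalition $\{1,2\}$ has sixteen joint strategies, none of which affects the fees it receives from player 3. Twelve of them name player 3 and cost at least $\theta$. Three others produce the partition into singletons, whatever player 3 does. The last is $\sigma^*_{\{1,2\}}$, which produces $\{\{1,2\},\{3\}\}$ at no cost.

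## 4. Theorems on the Existence of Implementations

**Theorem 1 (Chan, 2024):** *Let $(N,v)$ be strictly superadditive in the sense of Definition 2. In the fee game, $\sigma_S^*$ is strictly dominant for every coalition $S$, and the game implements $(N,v)$ under Nash equilibrium and under rationalizability.*

**Proof:** Take a coalition $S$ and a profile $x$ at which $S$ does not play $\sigma_S^*$. Let $x^*$ be the profile obtained when $S$ switches to $\sigma_S^*$. The middle term of (4) is the same at $x$ and $x^*$, and the last term vanishes at $x^*$.

If some member of $S$ lists an outsider at $x$, the switch saves at least $\theta$ in fees. By (3), $u_S(x^*)>u_S(x)$.

Otherwise, $x_i\subseteq S$ for all $i\in S$. Every outsider lists herself, so no outsider has the same list as a member. Thus $P(x)=\mathcal P\cup\mathcal Q$ and $P(x^*)=\{S\}\cup\mathcal Q$, where $\mathcal P$ partitions $S$ and $\mathcal Q$ partitions $N\setminus S$. Moreover $|\mathcal P|\ge2$, because a list common to all members would contain $S$ and hence equal $S$. By strict superadditivity,

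$$u_S(x^*)-u_S(x)=v(S,\{S\}\cup\mathcal Q)-\sum_{T\in\mathcal P}v(T,\mathcal P\cup\mathcal Q)>0.$$

So $\sigma_S^*$ is strictly dominant, and $(\sigma_S^*)_{S\in\pi}$ is the only Nash equilibrium and the only rationalizable profile of $\Gamma_\pi$. This profile induces the partition $\pi$, and no fee passes between coalitions. Each $S\in\pi$ therefore receives $w_S(\pi)=v(S,\pi)$. ∎

This completes the proof of the main theorem, together with its rationalizability version (Chan's Theorems 1 and 3).

To handle ties in (1), and games in which (1) fails, we use a separate construction. It asks of each pair of players whether they belong to the same coalition, with incentives that cost nothing when everyone answers correctly.[^2] For $i<j$, define the *poll on $(i,j)$* as follows. Every player $k\in N$ casts a vote $b_k\in\{0,1\}$, after which:

- player $i$ pays $b_i$ to player $j$;
- every player $k$ pays $b_i-b_k$, which may be negative, to player $j$;
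- every player $k$ with $b_k\ne b_i$ is fined $2$, and nobody receives the fine.

Let $z_S^{ij}$ be the net receipts of coalition $S$. Given a partition $\pi$, the *truthful* vote is $1$ if $i$ and $j$ share a block and $0$ otherwise. A coalition is truthful if all its members are.

[^2]: Fixing one player's report by dominance and then fining others for disagreeing with it is a familiar device in implementation theory; compare Abreu and Matsushima (1992).

**Lemma 1:** *Let $S\in\pi\neq\{N\}$. In the poll on $(i,j)$, fix the votes outside $S$, and suppose that either $i\in S$, or $i\notin S$ and $i$ votes truthfully. Then $S$ gains at least $1$ by switching from any untruthful joint vote to the truthful one.*

**Proof:** Receipts are integers, so it suffices to show that the truthful vote is the unique best one. Let $d$ be the number of members of $S$ whose vote differs from $b_i$.

If $i,j\in S$, then $z_S^{ij}=(n-|S|)b_i-2d-\sum_{k\notin S}b_k$. As $S\neq N$, this is maximized only when $b_i=1$ and $d=0$.

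If $i\in S$ and $j\notin S$, then $z_S^{ij}=-b_i-\sum_{k\in S}(b_i-b_k)-2d\le-b_i-d$. So $z_S^{ij}$ is zero when all members vote $0$ and negative otherwise.

If $i\notin S$, each member who changes her vote to agree with $b_i$ saves a fine of $2$ and alters a single payment by $1$. ∎

**Theorem 2:** *Under each of Nash equilibrium, rationalizability, and trembling hand perfect equilibrium, a partition function form game $(N,v)$ is implementable if and only if it is cohesive.*

**Proof:** If $\Gamma$ implements $(N,v)$, then $v(N,\{N\})=\max_xu_N(x)$. The left side of (2) is the expectation of $u_N$ at a solution of $\Gamma_\pi$, so (2) holds.

Conversely, suppose (2) holds. Let a player's strategy consist of one vote in every poll. At a profile $x$, join $i<j$ by an edge when $i$ votes $1$ in the poll on $(i,j)$, and let $C(x)$ be the partition into connected components. Define

$$u_k(x)=w_k(C(x))+\theta\sum_{i<j}z_{\{k\}}^{ij}(x).$$

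When everyone is truthful for $\pi$, we have $C(x)=\pi$ and there are no fines. The only non-zero payments are from $i$ to $j$ within a block. Each $S\in\pi$ then receives $v(S,\pi)$.

Let $\pi\ne\{N\}$. By Lemma 1 and (3), a strategy of $S\in\pi$ that is untruthful in some poll $(i,j)$ with $i\in S$ is strictly dominated by the strategy that corrects its votes in that poll alone. Once these strategies are deleted, player $i$ is truthful in every poll $(i,j)$. The same argument now applies to the polls with $i\notin S$ and deletes all remaining untruthful strategies. Only the truthful profile survives, so it is the unique solution under all three concepts.

Finally, let $\pi=\{N\}$. Payments cancel and fines are losses, so $u_N(x)\le w_N(C(x))\le v(N,\{N\})$ by (2). Truthful voting attains this bound, so every solution yields $v(N,\{N\})$. ∎

**Corollary 1:** *Every partition function form game that is weakly superadditive in the sense of Definition 2 is implementable under all three solution concepts. So is every pairwise weakly superadditive characteristic function form game.*

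**Proof:** In the first case, (2) is an instance of (1). In the second, merge the blocks of $\pi$ two at a time. Each merger leaves the values of the other blocks unchanged, so the total value never falls, which gives (2). Apply Theorem 2. ∎

Corollary 1 contains Chan's Theorem 2 and, with superadditivity read as in Definition 2, his Theorem 4. It also shows that the latter holds under Nash equilibrium without any refinement.

## 5. Discussion of the Superadditivity Hypothesis

Merging two blocks at a time does not establish (1) for partition functions, because a merger may lower the value of a block that has yet to join. Hafalir (2007) used the following game to show that pairwise superadditivity does not make the grand coalition efficient. It also rules out implementation.

**Proposition 1:** *There is a pairwise strictly superadditive three-player game that is not implementable under any of the three solution concepts.*

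**Proof:** Let each player be worth $4$ in the partition into singletons. In each partition into a pair and a singleton, let the pair be worth $9$ and the singleton $1$. Let the grand coalition be worth $11$. Since $4+4<9$ and $9+1<11$, the game is pairwise strictly superadditive. Since $4+4+4>11$, it is not cohesive, and Theorem 2 applies. ∎

Subtracting $4|S|$ from each $v(S,\pi)$ gives a zero-normalized example. Thus Chan's Theorems 1, 3 and 4 do not hold under the pairwise definition. Under that definition, cohesiveness is precisely the assumption that must be added.

## 6. Conclusion

When every merger of two or more coalitions is strictly profitable, a flat fee between players gives an implementation in strictly dominant strategies, and the proof needs only the cancellation in (4) and one application of superadditivity. If two rounds of deleting dominated strategies are allowed, superadditivity can be dropped. Under each of the three solution concepts considered here, the only restriction that a non-cooperative foundation places on a partition function is that the grand coalition be efficient.
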